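# Suspicious Alignment Beyond Quadratics: When Can a Network Be Trained in Its Dominant Subspace?

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural network training, the gradient concentrates in the top eigenspace of the Hessian. Yet SGD projected onto this dominant subspace stops learning and slowly raises the loss, while SGD projected onto the complementary bulk keeps learning. The existing theory of this *suspicious alignment* treats quadratic losses, whose eigenspaces never move. We analyze entire trajectories along the curved valley of a nonconvex loss, with true minibatch noise and nonvanishing step sizes, in the limit of a large Hessian gap. The setting includes smooth networks of any architecture on tightly clustered data.

We find the limiting law of the alignment and the limiting flows of SGD and of both projected methods. Dominant-projected SGD does not see the slope of the valley. It descends a noise-weighted sharpness at exactly twice the rate of SGD, so it climbs the valley precisely when gradient flow is progressively sharpening. Bulk-projected SGD follows gradient flow, but curvature limits its step size to the square root of what a quadratic model permits.

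We then ask whether *any* method can train with dominant steps alone. With one outlier eigenvalue and progressive sharpening, no method that stays in the valley can, however long it runs. With two, the answer reverses. For a generic smooth loss in any dimension, steps along the top two Hessian eigenvectors can follow any prescribed training path.

## 1 Introduction

The Hessian of a neural network loss $L$ typically has a few large eigenvalues and many small ones. Let $P(x)$ project onto the top $k$ eigenvectors of $\nabla^2L(x)$, and let $Q(x)=I-P(x)$. Their ranges are the *dominant* and *bulk* subspaces. Gur-Ari et al. (2018) found that the alignment

$$\theta_t=\frac{\|P(x_t)\nabla L(x_t)\|^2}{\|\nabla L(x_t)\|^2}$$

stays near $1$ along SGD. This suggested that training needs only $k$ directions.

Song et al. (2025) tested that suggestion. Dominant Projected SGD (DSGD), which applies $P(x_t)$ to each update, made no progress and slowly increased the loss over long runs. Bulk Projected SGD (BSGD), which applies $Q(x_t)$, trained as well as SGD. Deng et al. (2026) derived step size conditions for these effects on a quadratic loss.

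A quadratic cannot account for the whole phenomenon. There $P$ is constant, so DSGD freezes the bulk coordinates by construction. At a stable step size its expected loss levels off as soon as the sharp coordinates equilibrate. In a network, $P(x)$ turns as $x$ moves, and dominant steps can add up to motion in the bulk. Three problems therefore remain.

> **Problem 1.** *Which step and batch sizes produce alignment along a nonconvex training trajectory?*
>
> **Problem 2.** *Where do DSGD and BSGD go over the whole run, and why does DSGD raise the loss?*
>
> **Problem 3.** *Can any method train a network using only dominant steps?*

We study losses $L_\delta=F+\delta^2G+O(\delta^3)$ as $\delta\to0$. The function $F$ forms steep walls around a curved manifold $\mathcal M$, the *river*, and $G$ gives the river a gentle slope. SGD needs order $\delta^{-2}$ steps to travel a unit distance along it.

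> **Answer to Problem 1: a sharp alignment threshold.** At a fixed stable step size and batch size $B$, the alignment tends to $1$ if $B\delta^2\to0$ and to $0$ if $B\delta^2\to\infty$. In between it has an explicit random limit (Theorem 3).

> **Answer to Problem 2: three different flows.** Let $\mathcal T[C]$ be the gradient along the river of the sharpness, weighted by the covariance $C$ of the oscillations across the valley. The limiting velocities are
> $$\text{SGD: }-\operatorname{grad}G-\tfrac12\mathcal T[C],\qquad \text{DSGD: }-\mathcal T[C],\qquad \text{BSGD started on the river: }-\operatorname{grad}G .$$
> Thus DSGD goes uphill exactly when going downhill increases the weighted sharpness. The BSGD flow requires a step size $o(\delta^{-1})$, and this threshold is sharp (Theorems 2, 4 and 5).

> **Answer to Problem 3: one direction fails, two suffice.** For $k=1$, progressive sharpening blocks every dominant-subspace method in the valley, whatever its step sizes or memory (Theorem 7). For $k\ge2$, an explicit dominant-subspace method descends at the same order of speed as SGD whenever training rotates the dominant eigenvectors into one another (Theorem 8). For a generic loss, two eigenvectors can follow any path (Theorem 9).

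## 2 Related Work

**Ill-conditioned landscapes.** Sagun et al. (2017) and Papyan (2020) documented the Hessian outliers, and Cohen et al. (2021) documented progressive sharpening. Wen et al. (2024) prove that unprojected methods track a slowly turning one-dimensional river, and Lu et al. (2026) study momentum in such landscapes. Berthier (2026) uses the decomposition into walls and a small slope for a formal analysis of gradient descent at the edge of stability. We adopt this decomposition in the stable, stochastic regime.

**Gradient alignment and projection.** The closest works are the experiments of Song et al. (2025) and the quadratic theory of Deng et al. (2026). The latter compares DSGD and BSGD over a single step. Ben Arous et al. (2024) prove that SGD iterates align with outlier eigenspaces in mixture models. Dimlioglu et al. (2026) reproduce the projection experiment for local SGD. Wang et al. (2024) propose amplifying flat directions, while Chen et al. (2026) report that Hessian projection can fail to accelerate large-step language model training. We know of no earlier limit theorem for Hessian-projected SGD with moving eigenspaces, or of an earlier answer to Problem 3.

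**Noise-induced drift and geometric control.** It is known that noise moves unprojected SGD along a manifold of minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022; Shalova et al., 2024). The unprojected case of Theorem 2 is a version of that effect, and our averaging argument uses the classical Poisson equation method (Benveniste et al., 1990). The effect of the moving projector is new. The contrast between Theorems 7 and 8 parallels Purcell's (1977) scallop theorem for swimmers. Theorem 9 follows the strategy of Lobry (1972) for generic pairs of vector fields. His result does not apply directly, because both of our fields come from one scalar function.

## 3 Preliminary

### 3.1 Common Notation

Norms are Euclidean or spectral, and $A^+$ is the pseudoinverse. We regard $\nabla^3F[u]$ as a matrix and $\nabla^3F[u,v]$ as a vector. The symbols $O_P$ and $o_P$ denote orders in probability, $\Rightarrow$ denotes convergence in law, and $\mathbb E_t$ conditions on $x_0,\dots,x_t$. Limits are taken as $\delta\to0$ with the dimension $d$ fixed.

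### 3.2 Setup and Assumptions

A sample $\omega$ has loss $\ell(x,\delta;\omega)$, and $L_\delta=\mathbb E_\omega\ell$.

**Assumption 1 (Curved Valley).** The following conditions hold throughout, except in Theorem 9, which needs none of them.

| Assumption | Description |
|---|---|
| Smoothness | $\ell\ge0$ is $C^\infty$ in $(x,\delta)\in\mathbb R^d\times\mathbb R$. It and each of its derivatives are bounded on compact sets, uniformly in $\omega$. |
| Valley | $F:=L_0$ vanishes on a smooth embedded submanifold $\mathcal M$ of codimension $k$, where $1\le k<d$. The Hessian $H:=\nabla^2F$ has rank $k$ on $\mathcal M$. |
| Centering | $\partial_\delta L_\delta(x)=0$ at $\delta=0$, for every $x$. |

Hence $L_\delta=F+\delta^2G+O(\delta^3)$ for a smooth $G$, and the expansion can be differentiated in $x$. On $\mathcal M$, the Hessian of $L_\delta$ has $k$ eigenvalues of order one, and the rest are $O(\delta^2)$.

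**Why this model?** Let $f(x;\cdot)$ be any smooth network. Take finitely many clusters $j$, with inputs $\mu_j+\delta\xi$ and labels $\nu_j+\delta\xi'$. The pair $(\xi,\xi')$ is bounded and has mean zero in each cluster. Put

$$\ell=\tfrac12\|f(x;\mu_j+\delta\xi)-\nu_j-\delta\xi'\|^2 .$$

At $\delta=0$, the derivative $\partial_\delta\ell$ is linear in $(\xi,\xi')$, which gives centering. Let $\mathcal M$ be the set of parameters that fit all cluster centers and at which $x\mapsto(f(x;\mu_j))_j$ has a surjective Jacobian. Whenever this set is nonempty and of positive dimension, Assumption 1 holds, with $k$ equal to the number of clusters times the number of outputs.

A single cluster models data with a large common mean. Then $k$ is the number of outputs, as in the experiments of Song et al. Reaching $\mathcal M$ only fits the mean label, and the dependence of labels on inputs is learned along $\mathcal M$.

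**River geometry.** At $y\in\mathcal M$, let $\Pi$ project onto the normal space, which is the range of $H(y)$, and put $\Pi^\perp=I-\Pi$. Let $\pi$ be the nearest-point projection onto $\mathcal M$. Define

$$\operatorname{grad}G=\Pi^\perp\nabla G,\qquad \mathcal T[u,v]=\Pi^\perp\nabla^3F[u,v],\qquad \dot H=-\Pi\,\nabla^3F[\operatorname{grad}G]\,\Pi .$$

Extend $\mathcal T$ linearly to matrices by $\mathcal T[uv^\top]=\mathcal T[u,v]$. Then $\mathcal T[C]$ is the gradient along $\mathcal M$ of the weighted sharpness $\operatorname{tr}(CH)$, with $C$ held fixed.

The matrix $\dot H$ is the rate of change of the dominant Hessian block along the *river gradient flow* $\dot Y=-\operatorname{grad}G$. Its positivity expresses progressive sharpening. By symmetry of $\nabla^3F$, all normal $u,v$ satisfy

$$\langle\operatorname{grad}G,\mathcal T[u,v]\rangle=-u^\top\dot Hv.\tag{1}$$

**Updates and noise.** Let $g_t$ average $B$ fresh independent sample gradients at $x_t$, where $B=\infty$ means the full gradient. We study

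$$x_{t+1}=x_t-\big(\alpha P(x_t)+\gamma Q(x_t)\big)g_t,\tag{2}$$

with the projectors computed from $\nabla^2L_\delta(x_t)$. SGD has $\alpha=\gamma$, DSGD has $\gamma=0$, and BSGD has $\alpha=0$. In Sections 4 and 5, the initial point satisfies $x_0\to Y_0\in\mathcal M$ and $\operatorname{dist}(x_0,\mathcal M)=O(\delta)$.

For $y\in\mathcal M$, put

$$H_\omega=\nabla^2\ell(y,0;\omega),\quad \zeta_\omega=\partial_\delta\nabla\ell(y,0;\omega),\quad \Sigma=\mathbb E\,\zeta_\omega\zeta_\omega^\top,\quad \Lambda=\sup_\omega\|H_\omega\|.$$

The stable part of the river is $\mathcal M_\alpha=\{y:\alpha\Lambda(y)<2\}$. With a single cluster, $\Lambda=\lambda_1(H)$, so this is the entire classical stability range. For $\alpha>0$, $y\in\mathcal M_\alpha$ and $b\in[0,1]$, let $C_b(y)$ be the unique symmetric solution on the normal space of

$$HC+CH-\alpha HCH-\alpha b\,\mathbb E\big[(H_\omega-H)C(H_\omega-H)\big]=\alpha b\,\Sigma.\tag{3}$$

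The oscillations across the valley have covariance $\delta^2C_{1/B}$ to leading order (Lemma 12).

## 4 Step Size Condition Theory

**Theorem 2 (River Flow).** *Fix $\alpha>0$. Let $\gamma\ge0$ and $B$ depend on $\delta$, with $\gamma=O(\delta^{-q})$ for some $q<3/2$. Put $\eta=\max(\alpha,\gamma)$ and $h=\eta\delta^2$, and suppose that $(\alpha/\eta,\gamma/\eta,1/B)\to(\bar\alpha,\bar\gamma,b)$. Suppose that the solution of*

$$\dot Y=-\bar\gamma\operatorname{grad}G(Y)+\Big(\frac{\bar\gamma}{2}-\bar\alpha\Big)\mathcal T[C_b(Y)],\qquad Y(0)=Y_0,\tag{4}$$

*stays in $\mathcal M_\alpha$ on $[0,S]$. Then $\max_{t\le S/h}\|x_t-Y(th)\|\to0$ in probability. Along any deterministic sequence of times $t\le S/h$, we have $\operatorname{dist}(x_t,\mathcal M)=O_P(\delta)$. For every $s\le S$, in probability,*

$$h\sum_{t<s/h}\frac{L_\delta(x_t)}{\delta^2}\longrightarrow\int_0^s\mathcal E(Y(s'))\,ds',\qquad \mathcal E:=G+\tfrac12\operatorname{tr}(HC_b).$$

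The proof is in Appendix A.3.

**Interpretation.** At a normal displacement $z$ from the river, the dominant subspace is tilted. The restoring step $-\alpha Hz$ therefore has a component $-\alpha\mathcal T[z,z]$ along the river. This term is even in $z$, so oscillation does not cancel it. The bulk step contributes $+\frac\gamma2\mathcal T[z,z]$.

The preference of SGD for flat regions thus comes from its *dominant* steps, and it changes sign exactly at $\gamma=2\alpha$. The averaged loss $\mathcal E$ is the height $G$ of the river plus a noise floor of order $1/B$.

**Theorem 3 (Alignment Law).** *In Theorem 2, take SGD with $\alpha=\gamma=\eta$. Fix $s\in(0,S]$, let $t=\lfloor s/h\rfloor$, and evaluate all river quantities at $Y(s)$. Assume $\Sigma\ne0$ and $\operatorname{grad}G\ne0$.*

1. *If $B<\infty$ is fixed and $\eta\Lambda<1$, then $1-\theta_t=O_P(\delta^2)$.*
2. *If $B\to\infty$ and $B\delta^2\to\beta\in[0,\infty]$, then*
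$$\theta_t\Rightarrow\frac{\|Z\|^2}{\|Z\|^2+\beta\|\operatorname{grad}G\|^2},\qquad Z\sim\mathcal N(0,HC_*H),$$
*where $C_*$ solves $HC_*+C_*H-\eta HC_*H=\eta\Sigma$ on the normal space. The limit is $1$ for $\beta=0$ and $0$ for $\beta=\infty$.*

The proof is in Appendix A.4.

**Interpretation.** Let $\lambda_1,\dots,\lambda_k$ be the nonzero eigenvalues of $H$, and write $\Sigma$ in their eigenbasis. The transition is centered where

$$\mathbb E\|Z\|^2=\sum_{i\le k}\frac{\eta\lambda_i\Sigma_{ii}}{2-\eta\lambda_i}=B\delta^2\|\operatorname{grad}G\|^2 .$$

This equation defines a critical step size at each point of training. The sum also appears in the stationary quadratic formula of Deng et al. Here it competes with the slope of the river while learning is still under way.

**Remark.** By Lemma 11, every point at distance $r$ from the river, with $\delta^2\ll r\ll1$, has $1-\theta=O((r+\delta^2/r)^2)$. High alignment therefore appears under any optimizer that oscillates on such a scale, including momentum and preconditioned methods.

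## 5 Behavioral Analysis of Projected SGD

**Theorem 4 (DSGD Climbs under Progressive Sharpening).** *In Theorem 2, take $\gamma=0$ and a fixed $B=1/b<\infty$. The limit satisfies*

$$\dot Y=-\mathcal T[C_b],\qquad \frac{d}{ds}G(Y)=\operatorname{tr}(\dot HC_b),\qquad \frac{d}{ds}\mathcal E(Y)=\operatorname{tr}(\dot HC_b)+O(b^2).$$

*Consider a compact subset of $\mathcal M_\alpha$ on which $\Sigma\ne0$ and $\dot H$ is positive definite on the normal space. There $G(Y)$ strictly increases. For every sufficiently large fixed $B$, so does the averaged training loss $\mathcal E(Y)$.*

The proofs for this section are in Appendix A.5.

**Interpretation.** DSGD raises $G$ at exactly the rate at which gradient flow raises the weighted sharpness. This gives a mechanism for the slow increase reported by Song et al. The rate is of order $1/B$. It vanishes for full-batch training and for quadratic losses.

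For BSGD nothing pulls the iterate back to the river, so the dominant gradient becomes a second slow variable.

**Theorem 5 (BSGD and Its Step Size Threshold).** *Let $\alpha=0$, $\gamma>0$ and $h=\gamma\delta^2$. Suppose that $\gamma\delta\to\rho\in[0,\infty)$, that $\gamma\delta/B\to0$, and that $\nabla L_\delta(x_0)/\delta\to p_0$. Suppose that*

$$\dot Y=-\operatorname{grad}G+\tfrac12\mathcal T[H^+p,H^+p],\qquad \dot p=\mathcal T[H^+p,\dot Y]+\frac\rho2\nabla^3F[\dot Y,\dot Y]\tag{5}$$

*has a solution on $[0,S]$ starting from $(Y_0,p_0)$. Then, uniformly for $s=th\le S$ and in probability,*

$$\Big(x_t,\ \frac{\nabla L_\delta(x_t)}{\delta},\ \frac{L_\delta(x_t)}{\delta^2}\Big)-\Big(Y,\ p,\ G(Y)+\tfrac12p^\top H^+p\Big)(s)\longrightarrow0 .$$

1. *If $\rho=0$, then $\|p\|$ is constant. If also $p_0=0$, then $Y$ is the river gradient flow.*
2. *Let $\rho>0$ and $p_0=0$, and suppose that $n:=\nabla^3F[\operatorname{grad}G,\operatorname{grad}G]\ne0$ at $Y_0$. For small $s$, the limiting loss exceeds that of gradient flow by $\frac18\rho^2s^2\,n^\top H^+n+O(s^3)>0$. For large $\rho$, it exceeds its own initial value at a time of order $\rho^{-2}$.*

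**Interpretation.** The condition $n\ne0$ says that the river bends in the direction of descent. A quadratic model at $Y_0$ allows $\gamma$ of order $\delta^{-2}$, but the true threshold is $\delta^{-1}$. Each tangent step leaves the curved river slightly, and BSGD never corrects the error. A fixed dominant step size does correct it, which is why Theorem 2 allows $\gamma$ almost as large as $\delta^{-3/2}$.

**Corollary 6 (Suspicious Alignment).** *Fix a step size $\eta$, and let $B\to\infty$ with $B\delta^2\to0$. Let $\operatorname{dist}(x_0,\mathcal M)=o(\delta)$. Suppose that the river gradient flow stays in $\mathcal M_\eta$ on $[0,S]$, with $\Sigma\ne0$ and $\operatorname{grad}G\ne0$. Over $S/(\eta\delta^2)$ steps, SGD and BSGD both converge to this flow, while DSGD stays at $Y_0$. Nevertheless, the alignment of SGD tends to $1$ at every positive rescaled time.*

**Summary.** The table counts iterations and does not include the cost of computing $P$.

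| Method | Limiting velocity | Steps per unit of flow time |
|---|---|---|
| SGD | $-\operatorname{grad}G-\frac12\mathcal T[C_b]$ | $\Theta(\delta^{-2})$ |
| DSGD | $-\mathcal T[C_b]$ | $\Theta(\delta^{-2})$ |
| BSGD from the river, $\gamma=o(\delta^{-1})$ | $-\operatorname{grad}G$ | $1/(\gamma\delta^2)\gg\delta^{-1}$ |
| Fixed $\alpha$, $\gamma=\delta^{-q}$, $0<q<\frac32$ | $-\operatorname{grad}G+\frac12\mathcal T[C_b]$ | $\delta^{q-2}$, approaching $\delta^{-1/2}$ |

## 6 Arbitrary Methods in the Dominant Subspace: One Direction versus Two

Call a sequence *dominant* if $x_{t+1}-x_t\in\operatorname{range}P(x_t)$ for all $t$. This includes the projected version of every optimizer, with any step sizes, of either sign.

**Theorem 7 (One Direction Cannot Train).** *Let $k=1$, and let $\mathcal K\subset\mathcal M$ be compact with $\operatorname{tr}\dot H>0$ on $\mathcal K$. There are $r_0,c_1,c_2>0$ with the following property. Let $0<\delta\le r_0$, and let $x_0,\dots,x_N$ be a dominant sequence that stays within $r_0$ of $\mathcal K$ and has steps of length at most $r_0$. Then*

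$$\frac{L_\delta(x_N)}{\delta^2}\ \ge\ G(\pi(x_0))+c_1\sum_{t<N}\|x_{t+1}-x_t\|^2-c_2\big(\delta+\operatorname{dist}(x_0,\mathcal M)\big).$$

The proofs for this section are in Appendix A.6.

**Interpretation.** The constants do not depend on $N$ or $\delta$. A dominant method can descend the valley wall to its starting point on the river, and essentially no further. Each additional step raises the lower bound.

The obstruction is that a path in one dimension must retrace itself. With two dimensions it can enclose area.

**Theorem 8 (Descent by Circling).** *Suppose that $H$ and $\dot H$ do not commute at $Y_0\in\mathcal M$, which requires $k\ge2$. There are a periodic sequence $(e_t)$ in $\mathbb R^d$ and a constant $c>0$, both independent of $\delta$, with the following property. For small $\delta$, the dominant sequence*

$$x_{t+1}=x_t-(P\,\nabla^2L_\delta\,P)^+\nabla L_\delta+\delta Pe_{t+1},\qquad x_0=Y_0,$$

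*with all terms evaluated at $x_t$, reaches $L_\delta(x_N)\le L_\delta(Y_0)-c\delta^2$ in $N=O(\delta^{-2})$ steps.*

This is the order of decrease that SGD achieves in as many steps. The result is local, but the next one is global.

**Theorem 9 (Two Directions Suffice).** *Let $L\in C^\infty(\mathbb R^d)$ be arbitrary, with $d\ge3$. For Lebesgue-almost every polynomial $\varphi$ of degree at most $2d$, the loss $L+\varphi$ has the following properties.*

1. *Its Hessian has simple eigenvalues on an open set $\mathcal U$ of full measure.*
2. *Let $\Gamma:[0,1]\to\mathbb R^d$ be continuous with $\Gamma(0)\in\mathcal U$, and let $\nu>0$. There are points $x_0=\Gamma(0),x_1,\dots,x_N$ and times $0=s_0\le\dots\le s_N=1$ with $\|x_t-\Gamma(s_t)\|\le\nu$, such that each step $x_{t+1}-x_t$ is a multiple of one of the top two Hessian eigenvectors at $x_t$.*

**Summary.** The perturbation $\varphi$ can be arbitrarily small, and $\Gamma$ can be a successful training run or a path to a global minimizer. For $k\ge2$, the dominant subspace therefore generically places no restriction on where training can go. DSGD fails because of how it uses the subspace. Theorem 9 is an existence statement and gives no bound on $N$.

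## 7 A Solvable Network

Consider the two-layer network $v^\top\tanh(m+\delta U\xi)$ with parameters $(v,m,U)$ and squared loss. Its input is $(1,\delta\xi)$ and its label is $\delta\psi_\star^\top\xi$, where $\xi$ is bounded and centered with identity covariance. Here $k=1$. At $m=0$, the network represents the linear predictor $\psi=U^\top v$ to leading order.

**Proposition 10 (Learning and Unlearning).** *Start at $m=0$ with $\|U\|_F^2<\|v\|^2<2/\alpha$ and $\langle\psi,\psi_\star-\psi\rangle>0$. Along the BSGD limit with $\rho=0$, the function $G$ tends to $0$ exponentially. Along the DSGD limit with any fixed $B<\infty$, it increases strictly to $\frac12\|\psi_\star\|^2$, the error of the zero predictor.*

The proof is in Appendix A.7. In this network, DSGD erases everything learned before the switch.

The hypothesis of Theorem 8 also holds in a network. Take $k\ge2$ outputs and $k$ hidden units, with $U=I$, $m=0$, teacher matrix $\Psi_\star$, and a diagonal output matrix $D$ with distinct positive entries. On the $m$ coordinates, $H=D^2$ and $\dot H=DE+E^\top D$, where $E=\Psi_\star-D$. These matrices fail to commute for almost every teacher.

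## 8 Conclusion

The turning of the Hessian eigenspaces determines the long-run behavior of projected SGD. It links the rising loss of DSGD to progressive sharpening, and the bending of the river limits the step size of BSGD. The same geometry makes training impossible with one dominant direction under sharpening, and generically possible with two.

Our limit theorems fix the dimension, start near the river, and assume stability across the valley. They do not cover the edge of stability or give flows for adaptive methods. We do not know whether the exponent $3/2$ in Theorem 2 is optimal, or how few steps Theorem 9 requires.

## Appendix A Proof of Theorems

Near $\mathcal M$, write $x_t=y_t+z_t$ with $y_t=\pi(x_t)$, and put $w_t=z_t/\delta$ and $\Delta=x_{t+1}-x_t$. Hats denote minibatch averages. Unless stated otherwise, river quantities are evaluated at $y_t$, and $P,Q$ at $x_t$. Constants are uniform in $B$ and on compact subsets of the river.

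### A.1 Geometric Lemma

**Lemma 11.** *Let $x=y+z$, with $z$ normal at $y\in\mathcal M$ and $r=\|z\|+\delta$ small. Let $g$ be any minibatch gradient at $x$.*

1. *$\hat H=\Pi\hat H\Pi\succeq0$, the vector $\hat\zeta$ is normal and centered, and $g=\hat Hz+\delta\hat\zeta+O(r^2)$.*
2. *$\nabla L_\delta(x)=Hz+\frac12\nabla^3F[z,z]+\delta^2\nabla G+O(r^3)$.*
3. *$P=\Pi+O(r)$, and $\Pi^\perp Pv=\mathcal T[z,H^+v]+O(r^2\|v\|)$ for every $v$.*
4. *$Qg=O(r^2)$, $\ \Pi^\perp Pg=O(r^2)$, and $\Pi Qg=O(r^3)$.*
5. *$\Pi^\perp P\nabla L_\delta=\mathcal T[z,z]+O(r^3)$, and $Q\nabla L_\delta=\delta^2\operatorname{grad}G-\frac12\mathcal T[z,z]+O(r^3)$.*
6. *For small normal $n$ and tangent $e$, we have $\pi(y+n+e)=y+e+O((\|n\|+\|e\|)\|e\|)$.*

*Proof.* After discarding a null set of samples, every $\ell$ vanishes on $\mathcal M\times\{0\}$. These points minimize $\ell$, so its gradient vanishes there and its joint Hessian in $(x,\delta)$ is positive semidefinite. For tangent $e$, the Hessian quadratic form vanishes at $(e,0)$. Hence $(e,0)$ lies in the kernel, which gives $H_\omega e=0$ and $\langle\zeta_\omega,e\rangle=0$. Centering gives $\mathbb E\zeta_\omega=0$. Taylor's theorem now proves parts 1 and 2.

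We have $\nabla^2L_\delta(x)=H+E$ with $E=\nabla^3F[z]+O(r^2)$. First-order perturbation of an isolated spectral projector gives

$$P=\Pi+\Pi^\perp EH^++H^+E\Pi^\perp+O(\|E\|^2),$$

which proves part 3.

For part 4, note that $g=O(r)$ and $\Pi^\perp g=O(r^2)$. Then use part 3, together with $Qg=\Pi^\perp g+(\Pi-P)g$ and $\Pi Qg=(\Pi Q)(Qg)$.

Parts 2 and 3 give the first formula in part 5. Subtracting it from $\Pi^\perp\nabla L_\delta=\delta^2\operatorname{grad}G+\frac12\mathcal T[z,z]+O(r^3)$ gives the tangent component of $Q\nabla L_\delta$. Its normal component is $O(r^3)$ by part 4.

Finally, $\pi$ is smooth, $\pi(y+n)=y$, and $D\pi(y)=\Pi^\perp$. Integrating $D\pi$ from $y+n$ to $y+n+e$ proves part 6. ∎

### A.2 Probabilistic Lemma

For fixed $y\in\mathcal M_\alpha$, define the *frozen chain* on the normal space by

$$w\mapsto(I-\alpha\hat H)w-\alpha\hat\zeta,\tag{6}$$

and let $\mathcal P_y$ be its transition operator.

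**Lemma 12.** *On a compact subset of $\mathcal M_\alpha$, the following hold.*

1. *There is $c>0$ such that $\mathbb E\|(I-\alpha\hat H)w\|^m\le(1-c)\|w\|^m$ for all normal $w$ and $m\ge2$.*
2. *The chain converges to a stationary law with mean zero and covariance $C_{1/B}$. Moreover, $C_b\succeq\alpha^2b\Sigma$, and $C_b$ is $b$ times a smooth function of $(y,b)$.*
3. *Let $A(y)$ be a smooth symmetric matrix. There is a polynomial $\chi(y,w)$ of degree at most two in $w$, with coefficients bounded and Lipschitz in $y$ uniformly in $B$, such that for normal $w$,*
$$\chi-\mathcal P_y\chi=w^\top Aw-\operatorname{tr}(AC_{1/B}).$$
4. *If $B<\infty$, $\alpha\Lambda<1$ and $\Sigma\ne0$, the stationary law has no atoms.*

*Proof.* Since $\hat H^2\preceq\Lambda\hat H$, we have

$$\mathbb E\|(I-\alpha\hat H)w\|^2\le\|w\|^2-\alpha(2-\alpha\Lambda)\,w^\top Hw.$$

This proves part 1 for $m=2$. The bound $\|I-\alpha\hat H\|\le1$ extends it to $m>2$.

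Mean-square contraction gives convergence to a stationary law. Its mean $\bar w$ satisfies $H\bar w=0$ and so vanishes. Its covariance satisfies $C=\mathcal AC+\alpha^2b\Sigma$, where $b=1/B$ and

$$\mathcal AC=\mathbb E\big[(I-\alpha\hat H)C(I-\alpha\hat H)\big].$$

This is equation (3). On symmetric matrices on the normal space, $\mathcal A$ preserves positivity and has norm at most $1-c$. It is smooth in $y$ and affine in $b$, so these properties hold for all $b\in[0,1]$. Thus $C_b=\alpha^2b(I-\mathcal A)^{-1}\Sigma$, which proves part 2.

On polynomials of degree at most two, $\mathcal P_y$ is triangular with respect to degree. Its quadratic block is $\mathcal A$ and its linear block is $I-\alpha H$. Both are uniform contractions. Hence $I-\mathcal P_y$ is invertible modulo constants, with an inverse that is smooth in $(y,b)$. This yields $\chi$, and integration against the stationary law identifies the constant in part 3. We extend $\chi$ to all $w$ by $\chi(y,w)=\chi(y,\Pi(y)w)$.

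Part 4 follows from the classical maximal-atom argument for random affine recursions. Suppose there are atoms, and let $\mathcal S$ be the finite set of atoms of largest mass. The map (6) is invertible. By stationarity, the preimage of each point of $\mathcal S$ almost surely lies in $\mathcal S$. The map therefore permutes $\mathcal S$ and fixes its barycenter $w^\circ$. Thus $\hat Hw^\circ+\hat\zeta=0$ almost surely. Taking expectations gives $w^\circ=0$, so $\hat\zeta=0$, contradicting $\Sigma\ne0$. ∎

### A.3 Proof of Theorem 2 (River Flow)

We may assume $1\le q<3/2$. Put

$$\varepsilon=\delta^{3-2q},\qquad R=\varepsilon^{-1/10},\qquad N=\lfloor S/h\rfloor=O(\delta^{-2}).$$

Then $\delta$, $h$ and $h^2/\delta$ are all $O(\varepsilon)$. Let $\mathcal K\subset\mathcal M_\alpha$ be a compact neighborhood of $Y([0,S])$. Let $\tau$ be the first time at which $y_t\notin\mathcal K$ or $\|w_t\|>R$. We apply the lemmas on a slightly larger compact set.

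**Step 1: one update.** For $t<\tau$, we have $r=O(R\delta)$. Parts 1 and 4 of Lemma 11 give

$$\Pi^\perp\Delta=O(hR^2),\qquad \Pi\Delta=-\alpha(\hat Hz_t+\delta\hat\zeta)+O(R^2\delta^2+hR^3\delta).$$

By part 6, the identities $y_{t+1}=y_t+\Pi^\perp\Delta$ and $z_{t+1}=z_t+\Pi\Delta$ hold up to $O((R\delta+hR^2)hR^2)$. Consequently $y_{t+1}-y_t=O(hR^2)$, and

$$w_{t+1}=(I-\alpha\hat H)w_t-\alpha\hat\zeta+O(R^4\varepsilon).\tag{7}$$

Since $\mathbb E_tg_t=\nabla L_\delta(x_t)$, part 5 gives

$$\mathbb E_t[y_{t+1}-y_t]=h\Big(-\frac\gamma\eta\operatorname{grad}G+\frac{\gamma/2-\alpha}{\eta}\,\mathcal T[w_t,w_t]\Big)+O(hR^4\varepsilon).\tag{8}$$

**Step 2: confinement.** Fix $m\ge2$. The last two terms of (7) are bounded, so Lemma 12 gives

$$\mathbb E_t\|w_{t+1}\|^m\le(1-c/2)\|w_t\|^m+O_m(1)\qquad(t<\tau).$$

Hence $\sup_t\mathbb E[\|w_t\|^m\mathbf 1_{t\le\tau}]=O_m(1)$. The probability that $\|w_t\|>R$ for some $t\le N\wedge\tau$ is $O_m(NR^{-m})$. This tends to zero when $m$ is large enough.

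**Step 3: averaging.** Take $A$ and $\chi$ as in Lemma 12, and put $\chi_t=\chi(y_t,w_t)$. By (7) and the bound on $y_{t+1}-y_t$,

$$w_t^\top Aw_t-\operatorname{tr}(AC_{1/B})=\chi_t-\mathbb E_t\chi_{t+1}+O(R^5\varepsilon)\qquad(t<\tau).$$

Multiply by $h$ and sum. The telescoping part is $O(hR^2)$, and the errors total $O(R^5\varepsilon)$. What remains is a martingale with increments $O(hR^2)$. By Doob's inequality, its maximum is $O_P(\sqrt hR^2)$. All three bounds tend to zero, so

$$\max_{n\le N\wedge\tau}\Big|h\sum_{t<n}\big(w_t^\top Aw_t-\operatorname{tr}(AC_{1/B})\big)\Big|=o_P(1).\tag{9}$$

**Step 4: conclusion.** Let $V$ be the vector field in (4). The martingale part of $y_t$ is also $O_P(\sqrt hR^2)$. Apply (9) to each coordinate of $\mathcal T$ in (8). This gives

$$y_n=y_0+h\sum_{t<n}V(y_t)+o_P(1),$$

uniformly for $n\le N\wedge\tau$. Since $V$ is Lipschitz on $\mathcal K$, Gronwall's inequality gives $\max_{n\le N\wedge\tau}\|y_n-Y(nh)\|=o_P(1)$. With Step 2, this shows that $\mathbb P(\tau\le N)\to0$, and the first two claims follow.

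For the last claim, use $\delta^{-2}L_\delta(x_t)=G(y_t)+\frac12w_t^\top Hw_t+O(R^3\delta)$ and apply (9) with $A=H$. ∎

### A.4 Proof of Theorem 3 (Alignment Law)

Keep the preceding notation with $q=1$, so that $R=\delta^{-1/10}$ and $r^3=o(\delta^2)$ before $\tau$. Put

$$\sigma=\delta/\sqrt B+\delta^2,\qquad v_j=z_j+\delta^2H^+\nabla G(y_j).$$

The gradient noise equals $(\hat H-H)z_j+\delta\hat\zeta$ plus an average of $B$ independent centered vectors of size $O(r^2)$. That average has conditional $L^2$ norm $O(R^2\delta^2/\sqrt B)=o(\sigma)$. We also have

$$\hat Hz_j+\delta^2\Pi\nabla G=\hat Hv_j-\delta^2(\hat H-H)H^+\nabla G,$$

where the last term has $L^2$ norm $o(\sigma)$. Moreover, $\|z_j\|^2\le R\delta(\|v_j\|+O(\delta^2))$. Parts 2 and 6 of Lemma 11 therefore give, for $j<\tau$,

$$v_{j+1}=(I-\eta\hat H)v_j-\eta\delta\hat\zeta+\epsilon_j,\qquad \mathbb E_j\|\epsilon_j\|^2\le o(1)\,(\|v_j\|^2+\sigma^2).$$

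By Lemma 12 and $\mathbb E\|\hat\zeta\|^2=O(1/B)$,

$$\mathbb E[\|v_j\|^2\mathbf 1_{j\le\tau}]\le(1-c/2)^j\|v_0\|^2+O(\sigma^2).$$

Fix $n$ and consider the window $t-n\le j\le t$. There the right side is $O(\sigma^2)$, and $y_j=Y(s)+o_P(1)$. The matrix $\hat H$ is Lipschitz in $y$, and

$$\mathbb E\|\hat\zeta(y)-\hat\zeta(y')\|^2=O(\|y-y'\|^2/B).$$

We may therefore freeze all coefficients at $Y(s)$, and project $v_{t-n}$ onto the normal space there, at a total cost of $o_P(\sigma)$. The contribution of this initial vector to $v_t$ has $L^2$ norm $O((1-c)^{n/2}\sigma)$. The rest is $\delta$ times the $n$th iterate of (6) from zero. We now let $\delta\to0$ and then $n\to\infty$.

By Lemma 11,

$$P\nabla L_\delta=Hv_t+O(\|z_t\|^2+r^3),\qquad Q\nabla L_\delta=\delta^2\operatorname{grad}G+O(\|z_t\|^2+r^3).\tag{10}$$

For fixed $B$, the vector $v_t/\delta$ converges to the stationary law of (6), which has no atom at zero. So $\delta/\|P\nabla L_\delta\|=O_P(1)$, while $Q\nabla L_\delta=O_P(\delta^2)$. This proves part 1.

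If $B\to\infty$, then $\hat H\to H$ and $\sqrt B\,\hat\zeta\Rightarrow\mathcal N(0,\Sigma)$. Put $\kappa=\lim\delta/(\sigma\sqrt B)=1/(1+\sqrt\beta)$. Since

$$C_*=\eta^2\sum_{j\ge0}(I-\eta H)^j\,\Sigma\,(I-\eta H)^j,$$

we obtain $Hv_t/\sigma\Rightarrow\kappa Z$. This includes $B=\infty$, where $\hat\zeta=0$ and $\kappa=0$. Also $\|z_t\|^2=O_P(\sigma^2)=o_P(\delta^2)$. Thus (10) gives

$$\sigma^{-1}(P\nabla L_\delta,\ Q\nabla L_\delta)\Rightarrow\big(\kappa Z,\ (1-\kappa)\operatorname{grad}G\big).$$

The limit is almost surely nonzero, and the continuous mapping theorem proves part 2. ∎

### A.5 Proofs for Projected SGD

**Proof of Theorem 4.** Take $(\bar\alpha,\bar\gamma)=(1,0)$ in (4) and apply (1). By Lemma 12, both $\dot Y$ and the derivative in $y$ of $\operatorname{tr}(HC_b)$ are $O(b)$. This gives the formula for $\mathcal E$. On the stated compact set, $\operatorname{tr}(\dot HC_b)\ge\alpha^2b\operatorname{tr}(\dot H\Sigma)$ is at least a positive constant times $b$. ∎

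**Proof of Theorem 5.** Stop when $y_t$ leaves a compact neighborhood of $Y([0,S])$, or when $\|w_t\|$ exceeds $1+\sup_s\|H^+p\|$. Before this time, $r=O(\delta)$. Also $h=O(\delta)$. Lemma 11 gives

$$\Delta=O(h),\quad \Pi\Delta=O(h\delta),\quad y_{t+1}-y_t=\Delta+O(h\delta),\quad w_{t+1}-w_t=O(h).$$

Put $\tilde p_t=\nabla L_\delta(x_t)/\delta=Hw_t+O(\delta)$. Let $V_t$ be the first right side of (5), evaluated at $(y_t,\tilde p_t)$. Parts 4 and 5 of Lemma 11 give

$$\mathbb E_t\Delta=hV_t+O(h\delta),\qquad \operatorname{Cov}_t\Delta=O(h^2/B).$$

The projector $Q$ commutes with $\nabla^2L_\delta(x_t)$ and fixes $\Delta$. Moreover, $QH\Delta=(Q\Pi)H(\Pi\Delta)=O(h\delta^2)$. Therefore

$$\nabla^2L_\delta(x_t)\Delta=Q\big(H+\nabla^3F[z_t]+O(\delta^2)\big)\Delta=\delta\,\mathcal T[w_t,\Delta]+O(h\delta^2).$$

Taylor expansion of the gradient now yields

$$\tilde p_{t+1}-\tilde p_t=\mathcal T[H^+\tilde p_t,\Delta]+\frac1{2\delta}\nabla^3F[\Delta,\Delta]+O(h\delta).$$

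This increment is $O(h)$. Since $h/\delta\to\rho$ and $h/(\delta B)\to0$, its conditional mean is

$$h\Big(\mathcal T[H^+\tilde p_t,V_t]+\frac\rho2\nabla^3F[V_t,V_t]+o(1)\Big).$$

The martingale parts of $(y_t,\tilde p_t)$ are $O_P(\sqrt h)$. Gronwall's inequality proves convergence to (5) up to the stopping time, which therefore exceeds $S/h$ with probability tending to one. Convergence of the loss follows by Taylor expansion.

The limit $p$ is normal and $\mathcal T$ takes tangent values. Hence $\frac{d}{ds}\|p\|^2=\rho\langle p,\nabla^3F[\dot Y,\dot Y]\rangle$, which proves part 1.

For part 2, differentiate $H\dot y=0$ along a curve in $\mathcal M$. This gives $\nabla^3F[\dot y,\dot y]=-H\ddot y$. So $n$ is normal, $n^\top H^+n>0$, and $n$ measures the bending of the river.

For fixed $\rho$, we have $p=\rho sn/2+O(s^2)$. Thus $Y$ differs from gradient flow by $O(s^3)$, which gives the stated excess loss.

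For large $\rho$, take $s=a/\rho^2$ with $a$ fixed. On this interval, (5) gives $p=O(1/\rho)$ and $\dot Y=-\operatorname{grad}G(Y_0)+O(\rho^{-2})$. It follows that $p(s)=an/(2\rho)+O(\rho^{-3})$. The limiting loss has changed by

$$\rho^{-2}\Big(-a\|\operatorname{grad}G\|^2+\frac{a^2}{8}\,n^\top H^+n\Big)+O(\rho^{-4}).$$

This is positive if we first fix $a$ large enough and then take $\rho$ large. ∎

**Proof of Corollary 6.** Here $b=0$, so $C_b=0$, and also $\rho=0$ and $p_0=0$. Apply Theorems 2, 3 and 5. ∎

### A.6 Proofs for Arbitrary Dominant Methods

**Proof of Theorem 7.** Near $\mathcal K$, the top unit eigenvector $u$ of $\nabla^2L_\delta$ is smooth in $(x,\delta)$, up to a local choice of sign. For $y\in\mathcal M$ and normal $n$, follow the flow of $u$ from $y$ for time $\langle n,u(y)\rangle$. The result does not depend on the sign choice.

This map from the normal bundle fixes $\mathcal M$. At $\delta=0$, its derivative along $\mathcal M$ is the identity. By the inverse function theorem and compactness, it gives tubular coordinates on a fixed neighborhood of $\mathcal K$ for all small $\delta$.

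Let $\Phi(x)\in\mathcal M$ be the base point of $x$ in these coordinates, and put $J=G\circ\Phi$. Then $J$ is smooth in $(x,\delta)$, equals $G$ on $\mathcal M$, and satisfies $\langle\nabla J,u\rangle=0$ identically. Differentiating this identity along $u$ gives

$$u^\top\nabla^2J\,u=-\langle\nabla J,(Du)u\rangle.$$

At $\delta=0$ and on $\mathcal K$, we have $\nabla J=\operatorname{grad}G$. Eigenvector perturbation gives $(Du)u=\mathcal T[u,u]/\lambda_1$ there. By (1),

$$u^\top\nabla^2J\,u=u^\top\dot Hu/\lambda_1>0.$$

By continuity and Taylor's theorem, there are $r_0,c_1>0$ such that

$$J(x+su(x))\ge J(x)+c_1s^2$$

whenever $\operatorname{dist}(x,\mathcal K)$, $|s|$ and $\delta$ are at most $r_0$. Summing over the steps gives $J(x_N)\ge J(x_0)+c_1\sum_t\|x_{t+1}-x_t\|^2$.

Finally, let $D=\operatorname{dist}(x,\mathcal M)$. In this neighborhood, $F(x)\ge cD^2$ for some $c>0$, and both $G(x)$ and $J(x)$ equal $G(\pi(x))+O(D)$. Thus

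$$L_\delta(x)\ge cD^2+\delta^2J(x)-O(\delta^2D+\delta^3)\ge\delta^2J(x)-O(\delta^3).$$

Apply this at $x_N$, and use $J(x_0)=G(\pi(x_0))+O(\operatorname{dist}(x_0,\mathcal M))$. ∎

**Proof of Theorem 8.** If $z_t=O(\delta)$, then $\Delta=-z_t+\delta\Pi e_{t+1}+O(\delta^2)$. Since $P\Delta=\Delta$, part 3 of Lemma 11 gives $\Pi^\perp\Delta=\mathcal T[z_t,H^+\Delta]+O(\delta^3)$. Part 6 then gives $z_{t+1}=\delta\Pi e_{t+1}+O(\delta^2)$, so the bound on $z_t$ persists. For $t\ge1$, as long as $y_t$ stays near $Y_0$,

$$y_{t+1}-y_t=\delta^2\,\mathcal T[\Pi e_t,H^+(e_{t+1}-e_t)]+O(\delta^3).\tag{11}$$

By hypothesis, there are normal vectors $e,e'$ at $Y_0$ with $\mu:=e^\top(\dot HH^+-H^+\dot H)e'>0$. Take

$$e_t=a(e\cos t\vartheta+e'\sin t\vartheta),$$

where $\vartheta$ is one $n$th of a full turn and $n\ge3$. Over one period,

$$\sum_t(e_{t+1}-e_t)e_t^\top=\frac{na^2}{2}\Big[(\cos\vartheta-1)(ee^\top+e'e'^\top)+\sin\vartheta\,(e'e^\top-ee'^\top)\Big].$$

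By (1) and (11), the leading change of $G$ per period, evaluated at $Y_0$, is

$$-\delta^2a^2\Big(\frac{n\sin\vartheta}{2}\,\mu+O(1/n)\Big).$$

Fix $n$ so large that the bracket exceeds $2\mu$. By continuity, there is a neighborhood of $Y_0$, independent of $a$, with the following property. For $\delta$ small depending on $a$, each period in this neighborhood lowers $G$ by at least $\mu a^2\delta^2$ and moves $y$ by at most $c_3a^2\delta^2$. The constant $c_3$ does not depend on $a$.

The iterates thus remain in the neighborhood for $\lfloor c_4/(a\delta)^2\rfloor$ periods, with $c_4>0$ independent of $a$. At that time,

$$\delta^{-2}L_\delta(x_N)\le G(Y_0)-\mu c_4+O(a^2)+o(1).$$

Fix $a$ small, and note that $\delta^{-2}L_\delta(Y_0)\to G(Y_0)$. ∎

**Proof of Theorem 9.** We use two classical results.

- *Parametric transversality* (Guillemin and Pollack, 1974). Let $(x,\varphi)\mapsto j(x,\varphi)$ be a smooth submersion, and let $\mathcal Z$ be a submanifold of its target of codimension $c$. For almost every $\varphi$, the set $\{x\in\mathbb R^d:j(x,\varphi)\in\mathcal Z\}$ is a submanifold of codimension $c$, and it is empty if $c>d$.
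- *The Chow–Rashevskii theorem* (Agrachev and Sachkov, 2004). Suppose that smooth vector fields and their iterated Lie brackets span $\mathbb R^d$ at every point of a connected open set. Then any two points of that set are joined inside it by finitely many forward or backward integral curves of the fields.

Let $\mathcal J$ be the space of polynomials of degree at most $2d$. Let $j(x,\varphi)\in\mathcal J$ be the Taylor polynomial of $L+\varphi$ at $x$, recentered at $0$. For each $x$, this is an affine bijection in $\varphi$. So $j$ is a submersion.

*Step 1: eigenvalue crossings do not disconnect.* Symmetric matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. For almost every $\varphi$, the closed set $\mathbb R^d\setminus\mathcal U$ is therefore such a union too. This proves part 1.

The intersection of $\mathcal U$ with any open ball is connected. To see this, take two of its points. The lines through either point that meet the complement of $\mathcal U$ cover a null set. A third point of the ball outside this null set is joined to both by segments in $\mathcal U$.

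*Step 2: the brackets span.* Consider a polynomial in $\mathcal J$ whose Hessian $H$ at $0$ has simple eigenvalues. Choose its top two unit eigenvector fields $u_1,u_2$ smoothly nearby. Let $Q$ project onto the complement of their span at $0$. Define

$$X_0=u_2,\qquad X_i=[u_1,X_{i-1}],\qquad Z_i=QX_i(0),\qquad 1\le i\le 2d-2,$$

where $[X,X']=(DX')X-(DX)X'$. Induction on $i$ gives

$$X_i=D^iu_2[u_1,\dots,u_1]-D^iu_1[u_1,\dots,u_1,u_2]+R_i,\tag{12}$$

where $R_i$ involves only derivatives of $u_1,u_2$ of order below $i$. So $Z_i$ is a smooth function of the Taylor coefficients of degree at most $i+2\le2d$.

For $v\in\operatorname{range}Q$, add to the polynomial the monomial

$$\psi(x)=\frac1{i!}\langle u_1(0),x\rangle^i\langle u_2(0),x\rangle\langle v,x\rangle.$$

This leaves $H$ and $Z_1,\dots,Z_{i-1}$ unchanged. For $a=1,2$, it changes $u_a(x)$ by

$$(\lambda_aI-H)^+\nabla^2\psi(x)\,u_a(0)+O(\|x\|^{i+1}).$$

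Thus $R_i(0)$ is unchanged. Contracting $\nabla^{i+2}\psi$ with $i$ copies of $u_1(0)$ and one copy of $u_2(0)$ gives $v$. By (12), the vector $Z_i$ changes by exactly

$$\big((\lambda_2I-H)^+-(\lambda_1I-H)^+\big)v.$$

Since $\lambda_1>\lambda_2>\lambda_3$, this operator is positive definite on $\operatorname{range}Q$.

In a local frame of $\operatorname{range}Q$, consider the map from the polynomial to $(Z_1,\dots,Z_{2d-2})\in\mathbb R^{(d-2)\times(2d-2)}$. Along the monomials above, its derivative is block triangular with invertible diagonal blocks. Hence the map is a submersion. Matrices of rank below $d-2$ form finitely many submanifolds of codimension at least

$$(2d-2)-(d-2)+1=d+1.$$

Countably many local frames cover the polynomials with simple Hessian spectrum. By transversality, for almost every $\varphi$, no point of $\mathcal U$ has deficient rank. So $u_1$, $u_2$ and their brackets span $\mathbb R^d$ everywhere on $\mathcal U$.

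*Step 3: following the path.* Choose times $0=s'_0<\dots<s'_m=1$ such that $\Gamma$ oscillates by less than $\nu/4$ on each interval. Choose $p_i\in\mathcal U$ within $\nu/4$ of $\Gamma(s'_i)$, with $p_0=\Gamma(0)$. Both $p_i$ and $p_{i+1}$ lie in the intersection of $\mathcal U$ with the open ball of radius $\nu/2$ around $\Gamma(s'_i)$. This set is connected by Step 1.

Apply Chow–Rashevskii on small balls, where the signs of $u_1,u_2$ can be fixed. It shows that the classes of mutually reachable points in this set are open, so there is only one class. Hence finitely many integral curves of $\pm u_1,\pm u_2$ join $p_i$ to $p_{i+1}$ inside the set.

The concatenation of all these curves is compact and lies in $\mathcal U$. Euler's method with sufficiently small steps follows it to within $\nu/4$. Each Euler step is a multiple of $u_1(x_t)$ or $u_2(x_t)$. Assign the time $s'_i$ to the iterates on the piece starting at $p_i$, and the time $1$ to the last iterate. ∎

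### A.7 Proof of Proposition 10

Take $\mathcal M=\{v^\top\tanh m=0,\ v\ne0\}$. On $\mathcal M$,

$$\lambda_1=\|\tanh m\|^2+\sum_jv_j^2\operatorname{sech}^4m_j,\qquad G=\tfrac12\big\|U^\top\operatorname{diag}(\operatorname{sech}^2m)\,v-\psi_\star\big\|^2.$$

Both functions are even in $m$. At $m=0$, the normal direction is $(0,v,0)$, and

$$\operatorname{grad}\lambda_1=(2v,0,0),\qquad \operatorname{grad}G=\big(U(\psi-\psi_\star),\ 0,\ v(\psi-\psi_\star)^\top\big).$$

Both limiting flows therefore preserve $m=0$.

Gradient flow conserves $D=\|v\|^2-\|U\|_F^2>0$, so $v$ stays away from zero. Also $\dot G\le-2\|v\|^2G\le-2DG$. The flow exists for all time because $\int\|\dot Y\|^2\,ds\le G(Y_0)$. This proves the claim for BSGD.

For DSGD, we have $H_\omega=H$ and $\zeta_\omega=\langle\psi-\psi_\star,\xi\rangle(0,v,0)$. Hence $\Sigma=2GH$, and (3) gives $\operatorname{tr}C_b=2\alpha bG/(2-\alpha\|v\|^2)$. Since $k=1$, we have $\mathcal T[C_b]=\operatorname{tr}(C_b)\operatorname{grad}\lambda_1$. The limit is therefore

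$$\dot U=0,\qquad \dot v=-\frac{4\alpha b\,G}{2-\alpha\|v\|^2}\,v.$$

So $\psi(s)=a(s)\psi(0)$, where $a(s)>0$ decreases from $1$, and the flow stays in $\mathcal M_\alpha$. For $a\le1$, the derivative of $\frac12\|a\psi(0)-\psi_\star\|^2$ in $a$ is $\langle\psi(0),a\psi(0)-\psi_\star\rangle<0$. Hence $G$ strictly increases. Since $G\ge G(Y_0)>0$, the factor $a(s)$ tends to zero exponentially, and $G\to\frac12\|\psi_\star\|^2$. ∎
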